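\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\textbf{A sixteenth-order iterative method with six complex matrix products for approximating inverse and generalized inverse matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The efficiency of an iterative scheme for matrix inversion is measured by its order and by its number of matrix products per step. We construct a scheme with complex coefficients that has order sixteen and uses six products. Its efficiency index, $16^{1/6}\approx1.5874$, exceeds the best earlier value known to us, $15^{1/6}\approx1.5704$. In exact arithmetic, and from explicit initial approximations, the scheme converges to the inverse, the Moore--Penrose inverse and the Drazin inverse whenever these are defined. For a non-singular matrix $A$, any $X_0$ with $\rho(I-AX_0)<1$ may be used, provided that finitely many six-product steps of order fifteen are taken first. A dynamical analysis also gives a stationary scheme of order $240$, with twelve products, that converges under this last condition alone. Among formulas with constant coefficients that apply to rectangular matrices, we prove that sixteen is the highest order attainable with six products, and that fifteen is the highest with real coefficients.
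\end{abstract}

\section{Introduction}\label{sec:intro}
Inverses and generalized inverses are needed in least-squares problems, image restoration and preconditioning. For a non-singular matrix $A\in\mathbb C^{N\times N}$, a standard approach is to solve
\[
X^{-1}-A=0
\]
by an iteration built from matrix products and linear combinations. The products dominate the cost. A scheme of order $p$ with $m$ products per step is therefore rated by its efficiency index $p^{1/m}$ \cite{Ostrowski}.

The first such scheme was given by Schulz in 1933 \cite{Schulz}. It is the case $p=2$ of the hyperpower iteration
\begin{equation}\label{eq:hyper}
X_{n+1}=X_n\left(I+E_n+\dots+E_n^{p-1}\right),\qquad E_n=I-AX_n,
\end{equation}
which has order $p$. Much of the later work concerns economical ways of evaluating \eqref{eq:hyper}. In 2015, Petkovi\'c and Petkovi\'c obtained order nine with five products \cite{PP}. In 2018, Pan, Soleymani and Zhao obtained order eighteen with seven \cite{PSZ}.

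Also in 2018, Petkovi\'c, Krsti\'c and Rajkovi\'c allowed more general polynomials and constructed schemes with six products that were more efficient than all earlier ones \cite{PKR}. In 2026, Sao \cite{Sao} found by numerical optimization the real six-product scheme
\[
X_{n+1}\approx X_n\left(I+E_n+\dots+E_n^{14}+0.185E_n^{15}+0.458E_n^{16}\right),
\]
and asked whether its rate can be improved. To our knowledge, order fifteen with six products, that is, the index $1.5704$, is the best in the literature. For comparison, Cordero and Torregrosa report the index $6^{1/4}\approx1.5651$ for a scheme whose coefficients depend on residual norms \cite{CT}.

In October 2026, Cordero, Rani and Torregrosa introduced a Heun-type family $BR(\beta)$ \cite{CRT}, whose residuals satisfy
\begin{equation}\label{eq:BR}
E_{n+1}=\tfrac{16\beta-25}{27}E_n^4+\tfrac{10}{27}E_n^5+\tfrac{86-32\beta}{81}E_n^6+\tfrac{40-16\beta}{729}\left(8E_n^7+E_n^8\right).
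\end{equation}
Their main theorem states that, if $\|I-AX_0\|<1$ and $\beta\in[\frac{25}{16},\frac52]$, then $X_n\to A^{-1}$ with order four, and with order five for $\beta=\frac{25}{16}$. They give analogous results for the Moore--Penrose and Drazin inverses.

Here we obtain order sixteen, with six products per step, under the weaker hypothesis $\rho(I-AX_0)<1$. The coefficients are complex, and a finite initial phase of order fifteen is used. This phase is unnecessary for the usual choice $X_0=\alpha A^*$ with $0<\alpha<2/\|A\|_2^2$.

Two ingredients come from earlier work. The evaluation of polynomials by products of linear combinations goes back to Paterson and Stockmeyer \cite{PS} and was developed by Sastre \cite{Sastre}. In particular, Sastre, Ib\'a\~nez and Defez matched sixteen Taylor coefficients of the exponential with four products \cite{SID}, and Jarlebring and Lorentzon determined the dimension of the set of polynomials computable with a given number of products \cite{JL}. The second ingredient is the composition in Section~\ref{sec:dyn}, which extends a splitting of geometric sums used by Dimitrov and Coelho \cite{DC}.

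\section{Preliminaries on the iterative schemes and their cost}\label{sec:prelim}
Arithmetic is exact throughout. Matrix norms are submultiplicative, and $\rho$ denotes the spectral radius.

\begin{definition}[Order of convergence]
A sequence of matrices with errors $e_n\to0$ converges with order $p$ if $\|e_{n+1}\|\le K\|e_n\|^p$ for some constant $K$ and all large $n$.
\end{definition}

\begin{definition}[Scheme with $m$ products]\label{def:scheme}
A scheme with $m$ products is a fixed sequence of operations that produces $X_{n+1}\in\mathbb C^{N\times M}$ from $A\in\mathbb C^{M\times N}$, $X_n\in\mathbb C^{N\times M}$, $I_M$ and $I_N$. The operations are linear combinations with constant coefficients and at most $m$ matrix products, and they must be defined when $M\ne N$. The scheme is \emph{real} if all its coefficients are real.
\end{definition}

By induction on the operations, every matrix that occurs has the form $q(AX_n)$, $q(X_nA)$, $X_nq(AX_n)$ or $Aq(X_nA)$ for a polynomial $q$, according to its shape. Hence there is a polynomial $P$ such that
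\begin{equation}\label{eq:kernel}
X_{n+1}=X_nP(E_n),\qquad E_{n+1}=R(E_n),\qquad R(z)=1-(1-z)P(z).
\end{equation}

\begin{definition}[Kernel and residual operator]
We call $P$ the \emph{kernel} and $R$ the \emph{residual operator} of the scheme. The \emph{order of the scheme} is the multiplicity $p$ of the zero of $R$ at the origin. This is its exact order of convergence on $1\times1$ matrices, and it implies $P(z)\equiv1+z+\dots+z^{p-1}\pmod{z^p}$.
\end{definition}

We say that a polynomial is \emph{computable with $k$ products} if it can be obtained from $1$ and $z$ by linear combinations and at most $k$ multiplications of polynomials. Its degree is then at most $2^k$.

\begin{lemma}\label{lem:cost}
A non-constant polynomial $P$ is the kernel of a scheme with $m$ products if and only if it is computable with $m-2$ products.
\end{lemma}
\begin{proof}
Sufficiency follows from \eqref{eq:kernel}. For necessity, run the scheme on the scalars $A=1-z$ and $X_n=1$, so that its output is $P(z)$. We find two products that become multiplications by constants.

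Consider the first product of two rectangular factors. Before it, all square matrices are multiples of the identity, so its $N\times M$ factor is a multiple of $X_n$. Consider also the first product whose result has size $N\times M$. Its $N\times M$ factor is again a multiple of $X_n$. Both products exist because $P$ is not constant. They are distinct because their results have different shapes.
\end{proof}

\begin{lemma}[\cite{HJ}]\label{lem:norm}
For every square matrix $E$ and every $\epsilon>0$, there is a matrix norm with $\|E\|\le\rho(E)+\epsilon$.
\end{lemma}

Section~\ref{sec:scalar} gives a criterion for computability with four products and applies it to kernels of orders sixteen and fifteen. Section~\ref{sec:matrix} contains the matrix schemes and their convergence theorems. Section~\ref{sec:dyn} studies composite schemes that attract the whole unit disc. Optimality and efficiency are treated in Section~\ref{sec:eff}.

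\section{Proposed iterative scheme}\label{sec:scalar}
By Lemma~\ref{lem:cost}, a six-product scheme needs a kernel computable with four products. For a polynomial $P$ of degree $16$ with leading coefficient $a$, define
\[
f(w)=\frac{w^{16}P(1/w)}{a},\qquad f^{1/2}=\sum_{k\ge0}g_kw^k,\qquad f^{1/4}=\sum_{k\ge0}h_kw^k,
\]
where $g_0=h_0=1$, and put
\[
\Delta=h_5\,g_{10}\,(4g_{11}+g_1g_{10}).
\]

\begin{theorem}\label{th:four}
Let $P$ be a polynomial of degree greater than $12$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $P$ is computable with four products, then $\deg P=16$ and $g_9=0$.
\item If $\deg P=16$, $g_9=0$ and $\Delta\neq0$, then $P$ is computable with four products. If, in addition, $P$ is real and $\Delta>0$, all the constants can be taken real.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $F=P/a$, where $a$ is the leading coefficient. All expansions below are at infinity.

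(i) Each product at most doubles the largest available degree. The first three products therefore have degrees $2$, $4$ and at least $7$. After two products the available polynomials form the space
\[
\mathcal V=\operatorname{span}\{1,v,v^2,v^4\},\qquad v=z+\delta,
\]
for some constant $\delta$. Its non-zero elements have degree $0$, $1$, $2$ or $4$. Thus the third product has two quartic factors, and after scaling it is $W=v^8+O(v^6)$. The available degrees are now $0,1,2,4,8$, so the fourth product has two factors of degree $8$. Consequently $\deg P=16$ and
\[
F=(W+B_1)(W+B_2)+\alpha W+B_3,\qquad B_1,B_2,B_3\in\mathcal V,\quad \alpha\in\mathbb C.
\]
Set $\widetilde W=W+(B_1+B_2+\alpha)/2$. Then $F=\widetilde W^2-(B_1-B_2)^2/4+O(v^4)$. Elements of $\mathcal V$ have no $v^3$ term, so $(B_1-B_2)^2/4=\tau\widetilde W+O(v^6)$ for some constant $\tau$. It follows that
\[
F=(\widetilde W-\tau/2)^2+O(v^6),\qquad F^{1/2}=\widetilde W-\tau/2+O(z^{-2}).
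\]
Since $F^{1/2}=\sum g_kz^{8-k}$, we obtain $g_9=0$.

(ii) Take $\delta=g_1/8$, and define $v$ and $\mathcal V$ as above. Re-expanding in $v$ gives $F^{1/2}=\sum G_kv^{8-k}$ with
\[
G_0=1,\qquad G_1=G_9=0,\qquad G_{10}=g_{10},\qquad G_{11}=g_{11}+2\delta g_{10}.
\]
A translation does not change the coefficient of the power $-1$. Hence
\[
F^{1/4}=v^4+\tfrac12G_2v^2+\tfrac12G_3v+\text{const}+h_5v^{-1}+\cdots,
\]
and squaring yields
\begin{equation}\label{eq:h5}
2G_5-G_2G_3=4h_5.
\end{equation}
Let $Q=\sum_{k\le8}G_kv^{8-k}$. Then $F-Q^2=\sum_{j=0}^6d_jv^j$, where $d_6=2G_{10}$ and $d_5=2G_{11}$. In particular, $\Delta=h_5d_5d_6$. The quadratic equation
\begin{equation}\label{eq:tau}
4h_5\tau^2+(G_2d_5+G_3d_6-2d_3)\tau-d_5d_6=0
\end{equation}
therefore has a root $\tau\ne0$. If $P$ is real and $\Delta>0$, the product of its roots is negative, and we choose $\tau>0$. Define
\[
k_2=\frac{\tau G_2-d_6}{2\tau},\qquad k_1=\frac{\tau G_3-d_5}{2\tau},\qquad K=\sqrt\tau\,(v^4+k_2v^2+k_1v),
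\]
and
\[
L_2=F-(Q+\tau/2)^2+K^2=\sum_{j=0}^6d_jv^j-\tau Q-\tau^2/4+K^2.
\]
The coefficients of $v^8,v^7,v^6,v^5$ in $L_2$ vanish by construction. The coefficient of $v^3$ is $d_3-\tau G_5+2\tau k_1k_2$, which vanishes by \eqref{eq:h5} and \eqref{eq:tau}. Thus $L_2\in\mathcal V$.

Next, put
\[
q_2=\tfrac12(G_2-1),\qquad p_2=q_2+1,\qquad q_1=G_5-q_2G_3,\qquad p_1=G_3-q_1.
\]
Then $p_2+q_2=G_2$, $p_1+q_1=G_3$ and $p_2q_1+p_1q_2=G_5$. Hence there is $L_1\in\mathcal V$ such that
\begin{equation}\label{eq:circuit}
\begin{aligned}
T:=Q+\tau/2&=(v^4+p_2v^2+p_1v)(v^4+q_2v^2+q_1v)+L_1,\\
P&=a\left[(T+K)(T-K)+L_2\right].
\end{aligned}
\end{equation}
Together with $v^2$ and $v^4$, these formulas use four products.
\end{proof}

\subsection{Particular choice of kernels}
Let $\mathrm C_i$ denote the Catalan numbers, and set
\begin{align*}
J(s)&=\sum_{i=0}^8(-1)^i\binom8i\mathrm C_i\,s^{8-i}\\
&=s^8-8s^7+56s^6-280s^5+980s^4-2352s^3+3696s^2-3432s+1430.
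\end{align*}
This polynomial is irreducible over $\mathbb Q$, by Eisenstein's criterion at the prime $2$. The classical formula $\mathrm C_i=\frac1{2\pi}\int_0^4t^i\sqrt{(4-t)/t}\,dt$ shows that it has no real zero:
\begin{equation}\label{eq:positive}
J(s)=\frac1{2\pi}\int_0^4(s-t)^8\sqrt{\frac{4-t}{t}}\,dt>0,\qquad s\in\mathbb R.
\end{equation}

\begin{proposition}\label{prop:16}
The kernel
\[
P_c(z)=1+z+\dots+z^{15}+cz^{16}
\]
is computable with four products if and only if $J(4c)=0$. Its residual operator is
\[
R_c(z)=z^{16}(1-c+cz).
\]
\end{proposition}
\begin{proof}
The formula for $R_c$ follows from \eqref{eq:kernel}. For $c=0$ the degree is $15$, which Theorem~\ref{th:four}(i) excludes, and $J(0)\ne0$. Let $c\neq0$ and $\lambda=1/c$. Then $f(w)\equiv1+\lambda w/(1-w)\pmod{w^{17}}$, so for $1\le k\le16$,
\begin{equation}\label{eq:gk}
g_k=\sum_{j=1}^k\binom{1/2}j\binom{k-1}{j-1}\lambda^j,\qquad
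h_k=\sum_{j=1}^k\binom{1/4}j\binom{k-1}{j-1}\lambda^j.
\end{equation}
Using $\binom{1/2}{i+1}=\frac12\mathrm C_i(-\frac14)^i$, we find
\[
g_9=\frac\lambda2\left(\frac\lambda4\right)^8J(4c).
\]
Necessity now follows from Theorem~\ref{th:four}(i).

Suppose that $J(4c)=0$. Then $\lambda$ has degree $8$ over $\mathbb Q$. By \eqref{eq:gk}, $h_5$ and $g_8/\lambda$ are rational polynomials in $\lambda$ of degrees $5$ and $7$, so neither vanishes. The series $g=(1+\lambda w/(1-w))^{1/2}$ satisfies $(1-w)(1+(\lambda-1)w)g'=\lambda g/2$, that is,
\[
(k+1)g_{k+1}=\left(\tfrac\lambda2-k(\lambda-2)\right)g_k+(k-1)(\lambda-1)g_{k-1}.
\]
Taking $k=9$ and $k=10$, and using $g_9=0$, we get
\[
g_{10}=\tfrac45(\lambda-1)g_8\ne0,\qquad 4g_{11}+g_1g_{10}=\frac{160-65\lambda}{22}\,g_{10}\neq0.
\]
Thus $\Delta\neq0$, and Theorem~\ref{th:four}(ii) applies.
\end{proof}

For a large region of convergence we need a zero with $c$ close to the segment $[0,1]$. At $s_0=1.6+0.34i$, direct evaluation gives, to two decimals,
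\[
J(s_0)\approx0.12+0.58i,\qquad J'(s_0)\approx-16.50+107.67i.
\]
Thus $|J(s_0)|<0.6$ and $|J'(s_0)|>100$. Since $J'(s_0)/J(s_0)=\sum_j(s_0-s_j)^{-1}$, where the $s_j$ are the eight zeros, some zero lies at distance less than $0.048$ from $s_0$. From now on, $4c$ denotes such a zero. Then $|c-(0.4+0.085i)|<0.012$, and consequently
\begin{equation}\label{eq:cbounds}
|c|+|1-c|<1.04,\quad |c|<0.43,\quad |c-\tfrac12|<0.15,\quad \operatorname{Re}c>0.38,\quad 0<\operatorname{Im}c<0.1.
\end{equation}

The second kernel is real, and its residual operator has non-negative coefficients.

\begin{proposition}\label{prop:15}
The equation
\begin{equation}\label{eq:mu}
12155+6864\mu-2016\mu^2+1280\mu^3-1280\mu^4=0
\end{equation}
has a root $\mu\in(2,\frac52)$. With $b=1/(1+\mu)$, the kernel
\[
\widehat P(z)=1+z+\dots+z^{14}+b(z^{15}+z^{16})
\]
is computable with four products and real constants. Its residual operator is
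\[
\widehat R(z)=(1-b)z^{15}+bz^{17}.
\]
\end{proposition}
\begin{proof}
The left side of \eqref{eq:mu} equals $7579$ at $\mu=2$ and $-13285$ at $\mu=\frac52$, so the root exists. The formula for $\widehat R$ follows from \eqref{eq:kernel}.

Here $f(w)\equiv(1+\mu w^2)/(1-w)\pmod{w^{17}}$. With $u_k=4^{-k}\binom{2k}k$,
\[
g_9=u_9+\tfrac12\mu u_7-\tfrac18\mu^2u_5+\tfrac1{16}\mu^3u_3-\tfrac5{128}\mu^4u_1.
\]
This is $2^{-16}$ times the left side of \eqref{eq:mu}, so $g_9=0$. For $k=10,11$,
\[
g_k=u_k+\frac\mu8(4u_{k-2}-\mu u_{k-4})+\frac{\mu^3}{16}u_{k-6}+\frac{\mu^4}{256}(7\mu u_{k-10}-10u_{k-8}).
\]
Both brackets are positive, because $u_{k-2}/u_{k-4}>\frac45$ and the $u_j$ decrease. Finally, $g_1=\frac12$ and
\[
h_5=\frac{663+240\mu-192\mu^2}{8192}>0\qquad\text{for }2\le\mu\le\tfrac52.
\]
Hence $\Delta>0$, and Theorem~\ref{th:four}(ii) applies.
\end{proof}

\section{Six-product matrix iterative schemes}\label{sec:matrix}
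For each of these kernels, \eqref{eq:circuit} gives the step
\begin{equation}\label{eq:matrix}
\begin{aligned}
V_1&=(1+\delta)I-AX_n,\qquad V_2=V_1^2,\qquad V_4=V_2^2,\\
T&=(V_4+p_2V_2+p_1V_1)(V_4+q_2V_2+q_1V_1)+L_1,\\
K&=\sqrt\tau\,(V_4+k_2V_2+k_1V_1),\\
X_{n+1}&=aX_n\left[(T+K)(T-K)+L_2\right],
\end{aligned}
\end{equation}
where $L_1$ and $L_2$ now stand for the corresponding linear combinations of $I,V_1,V_2,V_4$. The step uses six matrix products, and its constants do not depend on $A$.

We write $M_{15}$ for the scheme with kernel $\widehat P$. We write $M_{16}$ for the iteration that uses $P_{c_n}$ at step $n$, where
\[
c_n=c\quad(n\text{ even}),\qquad c_n=\bar c\quad(n\text{ odd}).
\]
Thus the constants in \eqref{eq:matrix} are conjugated after each step. The reason is that $R_c'(1)=16+c$ is not real. Alternation prevents the resulting rotation near $z=1$ from accumulating.

\subsection{Convergence analysis for standard inverse}
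We first follow the scalar residuals. Let
\[
\Omega=\{z\in\mathbb C:|z|\le0.997\}\cup(-1,1).
\]

\begin{lemma}\label{lem:orbit}
If $z_0\in\Omega$ and $z_{n+1}=R_{c_n}(z_n)$, then $z_n\to0$.
\end{lemma}
\begin{proof}
We have $1.04\cdot0.997^{15}<0.995$. By \eqref{eq:cbounds}, $|z_n|\le0.997$ therefore implies $|z_{n+1}|\le0.995|z_n|$, and it suffices to show that the orbit enters this disc. If $-1<z_0<-0.997$, then $|z_1|\le|1-2c|+0.003|c|<0.31$.

Let $0.997<z_0<1$, and write $z_0=e^{-\zeta_0}$ with $0<\zeta_0<0.01$. As long as $|\zeta_n|\le0.01$, define
\[
y_n=c_n(1-e^{-\zeta_n}),\qquad \zeta_{n+1}=16\zeta_n-\log(1-y_n),
\]
so that $z_{n+1}=e^{-\zeta_{n+1}}$. Taylor's formula gives
\[
|y_n|\le\tfrac12|\zeta_n|,\qquad |y_n-c_n\zeta_n|\le\tfrac12|\zeta_n|^2,\qquad |y_n+\log(1-y_n)|\le|y_n|^2.
\]
Hence
\[
\zeta_{n+1}=(16+c_n)(1+\epsilon_n)\zeta_n,\qquad|\epsilon_n|\le|\zeta_n|/16.
\]
In particular $|\zeta_{n+1}|\ge16|\zeta_n|$. So there is a first index $j$ with $|\zeta_j|>0.01$, and $\sum_{n<j}|\epsilon_n|\le0.01/15$. The product $\prod_{n<j}(16+c_n)$ has argument $0$ or $\arg(16+c)$. Therefore
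\[
|\arg\zeta_j|\le\frac{0.1}{16}+2\sum_{n<j}|\epsilon_n|<0.01.
\]
It follows that $\operatorname{Re}\zeta_j>0.009$ and $|z_j|<0.997$.
\end{proof}

\begin{theorem}\label{th:main}
Let $A\in\mathbb C^{N\times N}$ be non-singular, and let $E_0=I-AX_0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If the eigenvalues of $E_0$ lie in $\Omega$, then $M_{16}$ converges to $A^{-1}$ with order $16$.
\item Suppose only that $\rho(E_0)<1$, as is the case when $\|E_0\|<1$. Fix a matrix norm, apply $M_{15}$ until $\|E_n\|\le0.997$, and apply $M_{16}$ from then on. The change occurs after finitely many steps, and $X_n\to A^{-1}$ with order $16$.
\end{enumerate}
Every step uses six matrix products. At each step of $M_{16}$, the error $e_n=X_n-A^{-1}$ satisfies
\begin{equation}\label{eq:error}
\|e_{n+1}\|\le\|A^{-1}\|\,\|A\|^{16}\|e_n\|^{16}\Big(|1-c|+|c|\,\|A\|\,\|e_n\|\Big).
\end{equation}
\end{theorem}
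\begin{proof}
A step of $M_{16}$ gives $E_{n+1}=(1-c_n)E_n^{16}+c_nE_n^{17}$. Since $E_n=-Ae_n$ and $e_{n+1}=-A^{-1}E_{n+1}$, inequality \eqref{eq:error} follows. It remains to prove that $E_n\to0$. In any matrix norm,
\begin{equation}\label{eq:contract}
\|E_n\|\le0.997\quad\Longrightarrow\quad\|E_{n+1}\|\le1.04\|E_n\|^{16}\le0.995\|E_n\|.
\end{equation}

(a) By the spectral mapping theorem and Lemma~\ref{lem:orbit}, $\rho(E_j)<0.997$ for some $j$. Lemma~\ref{lem:norm} provides a norm with $\|E_j\|\le0.997$, and \eqref{eq:contract} gives $E_n\to0$.

(b) Choose a norm $\|\cdot\|_*$ with $\|E_0\|_*<1$. Since $0<b<1$, the steps of $M_{15}$ satisfy $\|E_{n+1}\|_*\le\|E_n\|_*^{15}$. All norms are equivalent, so the test is met after finitely many steps. From then on \eqref{eq:contract} applies.
\end{proof}

\subsection{Convergence analysis for generalized inverses}
Both generalized inverses reduce to the non-singular case by the following observation.

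\begin{lemma}\label{lem:reduce}
Let $X_0=UY_0V$ and $C=VAU$, where $Y_0$ and $C$ are square. For any sequence of kernels, $X_n=UY_nV$, where $Y_n$ is generated by the same kernels from $C$ and $Y_0$.
\end{lemma}
\begin{proof}
If $X_n=UY_nV$, then $V(I-AX_n)=(I-CY_n)V$. Hence $X_nP(I-AX_n)=UY_nP(I-CY_n)V$ for every polynomial $P$, and the claim follows by induction.
\end{proof}

\begin{theorem}\label{th:MP}
Let $A\in\mathbb C^{M\times N}$ be non-zero, of any rank, and let $X_0=\alpha A^*$ with $0<\alpha<2/\|A\|_2^2$. Then $M_{16}$ converges to $A^\dagger$ with order $16$. The error $e_n=X_n-A^\dagger$ satisfies \eqref{eq:error} in the spectral norm, with $A^\dagger$ in place of $A^{-1}$.
\end{theorem}
\begin{proof}
Let $A=W\Sigma Z^*$ be a compact singular value decomposition. Then $A^\dagger=Z\Sigma^{-1}W^*$. Apply Lemma~\ref{lem:reduce} with $U=Z$, $V=W^*$, $C=\Sigma$ and $Y_0=\alpha\Sigma$. The eigenvalues of $I-\alpha\Sigma^2$ lie in $(-1,1)$. By Theorem~\ref{th:main}(a), $Y_n\to\Sigma^{-1}$, and so $X_n\to A^\dagger$.

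Put $F_n=I-\Sigma Y_n$. Then $e_n=-Z\Sigma^{-1}F_nW^*$ and $Ae_n=-WF_nW^*$. Hence $e_{n+1}=-A^\dagger R_{c_n}(-Ae_n)$, which gives the estimate.
\end{proof}

For the Drazin inverse we consider two initial approximations. The first is the one used in \cite{CRT}. The second is suggested by the known formula $A^D=A^l(A^{2l+1})^\dagger A^l$ \cite{BG}, and it needs no assumption on the spectrum. For nilpotent matrices both choices give $X_0=0=A^D$.

\begin{theorem}\label{th:Drazin}
Let $A\in\mathbb C^{N\times N}$ be non-nilpotent, and let $l\ge\operatorname{ind}(A)$. Then $M_{16}$ converges to $A^D$ with order $16$ in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $X_0=\alpha A^l$, where $r=\max|1-\alpha\lambda^{l+1}|<1$ over the non-zero eigenvalues $\lambda$ of $A$, and $M_{16}$ is preceded by $n_0\ge0$ steps of $M_{15}$ with $r^{15^{n_0}}\le0.997$.
\item $X_0=\alpha A^l(A^{2l+1})^*A^l$, where $0<\alpha<2/\|A^{2l+1}\|_2^2$.
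\end{enumerate}
At each step of $M_{16}$, the error $e_n=X_n-A^D$ satisfies \eqref{eq:error} with $A^D$ in place of $A^{-1}$.
\end{theorem}
\begin{proof}
The core--nilpotent decomposition \cite{BG} provides matrices $U,V$ and a non-singular matrix $C$ such that
\[
VU=I,\qquad AU=UC,\qquad A^j=UC^jV\quad(j\ge l),\qquad A^D=UC^{-1}V.
\]
We apply Lemma~\ref{lem:reduce} and write $F_n=I-CY_n$.

In case (a), $Y_0=\alpha C^l$ and $\rho(F_0)=r$. Since $|\widehat R(z)|\le|z|^{15}$ on the unit disc, $\rho(F_{n_0})\le0.997$.

In case (b), let $G=A^{2l+1}$. Then $Y_0=\alpha C^lVG^*UC^l$, and $CY_0$ is similar to $\alpha C^{2l+1}VG^*U$. This matrix has the same non-zero eigenvalues as $\alpha GG^*$, with multiplicities. The rank of $G$ equals the size of $C$, so these are all its eigenvalues. Thus the eigenvalues of $F_0$ lie in $(-1,1)$.

In both cases Theorem~\ref{th:main}(a) gives $Y_n\to C^{-1}$, and hence $X_n\to A^D$. Finally, $e_n=-UC^{-1}F_nV$ and $Ae_n=-UF_nV$. Therefore $e_{n+1}=-A^DR_{c_n}(-Ae_n)$, and the estimate follows.
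\end{proof}

\section{Dynamical analysis of composite schemes}\label{sec:dyn}
The maximum of $|R_c|$ on the unit circle is $|c|+|1-c|$, which exceeds $1$ because $c$ is not real. Thus $R_c$ does not map the unit disc into itself, and this is why Theorem~\ref{th:main}(b) has an initial phase. We now construct a single residual operator for which the basin of the origin contains the whole open disc.

The construction rests on the fact that two schemes can be composed with a free parameter at no extra cost. For geometric sums and $\gamma=1$, the following identity is the splitting used in \cite{DC}.

\begin{proposition}\label{prop:compose}
Let two schemes with $m_1$ and $m_2$ products have non-constant kernels $P_1,P_2$ and residual operators $R_1,R_2$. For every $\gamma\in\mathbb C$, there is a scheme with $m_1+m_2$ products and residual operator
\[
(1-\gamma+\gamma z)\,R_2(R_1(z)).
\]
It is real if $\gamma$ and both schemes are real.
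\end{proposition}
\begin{proof}
Compute
\[
B=P_1(E_n),\qquad H=(I-E_n)B,\qquad X_{n+1}=X_n\left[\gamma I+(B-\gamma H)P_2(I-H)\right].
\]
By Lemma~\ref{lem:cost}, whose proof preserves real constants, the two kernels need $m_1+m_2-4$ products. There are four other products, including $AX_n$. In scalar form, with $x=1-z$, we have $H=xP_1(z)=1-R_1(z)$. The new residual is
\[
1-\gamma x-(1-\gamma x)HP_2(1-H)=(1-\gamma x)R_2(R_1(z)).\qedhere
\]
\end{proof}

Let $\nu=15+2b$, $\eta=\operatorname{Im}c$ and $\gamma=\frac12-i\nu\eta$. We denote by $M_{240}$ and $M_{226}$ the twelve-product schemes with residual operators
\[
\Phi_{240}(z)=(1-\gamma+\gamma z)\,\widehat R(R_c(z)),\qquad \Phi_{226}(z)=z\,\widehat R(\widehat R(z)).
\]
Their orders are $240$ and $226$, and $M_{226}$ is real.

\begin{theorem}\label{th:disc}
Let $p\in\{226,240\}$. Then $|\Phi_p(z)|\le|z|^p$ for $|z|\le1$. If $A$ is non-singular and $\rho(I-AX_0)<1$, then $M_p$ converges to $A^{-1}$ with order $p$. It also converges with order $p$ to $A^\dagger$ and $A^D$ from the initial approximations of Theorems~\ref{th:MP} and~\ref{th:Drazin}, with no initial phase.
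\end{theorem}
\begin{proof}
For $p=226$ the inequality follows from $|\widehat R(z)|\le|z|^{15}$. Let $p=240$ and $z=e^{i\theta}$. For any $\omega\in\mathbb C$,
\begin{equation}\label{eq:modulus}
|1-\omega+\omega z|^2-1=-2\left(\tfrac14-|\omega-\tfrac12|^2\right)(1-\cos\theta)-2\operatorname{Im}\omega\,\sin\theta.
\end{equation}
Put $s=|R_c(z)|^2=|1-c+cz|^2$ and $t=|1-\gamma+\gamma z|^2$. The inequality $1+y\le e^y$ gives
\[
|\Phi_{240}(z)|^2\le t\,s^{15}\left(1+b(s-1)\right)^2\le\exp\left(t-1+\nu(s-1)\right).
\]
When \eqref{eq:modulus} is applied to $s$ and $t$, the terms in $\sin\theta$ cancel by the choice of $\gamma$. The exponent is therefore
\[
-2(1-\cos\theta)\left[\tfrac14+\nu\left(\tfrac14-|c-\tfrac12|^2-\nu\eta^2\right)\right].
\]
By \eqref{eq:cbounds} and $\nu<16$, we have $|c-\frac12|^2+\nu\eta^2<0.0225+0.16<\frac14$. Thus $|\Phi_{240}|\le1$ on the unit circle. The maximum principle, applied to the polynomial $\Phi_{240}(z)/z^{240}$, gives the inequality in the disc.

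It follows that $\rho(E_{n+1})\le\rho(E_n)^p$, so $\rho(E_n)\to0$. Let $\Lambda$ be the sum of the moduli of the coefficients of $\Phi_p$. In any matrix norm, $\|E_{n+1}\|\le\Lambda\|E_n\|^p$ whenever $\|E_n\|\le1$. By Lemma~\ref{lem:norm}, there are an index $j$ and a norm with $\|E_j\|<1$ and $\Lambda\|E_j\|^{p-1}<\frac12$. Hence $E_n\to0$ with order $p$, and the same holds for $e_n=-A^{-1}E_n$.

For the generalized inverses, use the reductions in the proofs of Theorems~\ref{th:MP} and~\ref{th:Drazin}. In each of them $\rho(I-CY_0)<1$. The linear map $Y\mapsto UYV$ is injective, so it preserves the order of convergence.
\end{proof}

\section{Computational efficiency}\label{sec:eff}
The orders obtained with six products cannot be increased.

\begin{theorem}\label{th:optimal}
Among schemes with six products in the sense of Definition~\ref{def:scheme}, the highest order is $16$. It is attained by exactly eight kernels, namely the $P_{s/4}$ with $J(s)=0$. Among real schemes with six products, the highest order is $15$.
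\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cost}, the kernel is computable with four products, so its degree is at most $16$. If the order is at least $16$, the kernel is therefore $P_{s/4}$ for some $s\in\mathbb C$. By Proposition~\ref{prop:16}, the possible values of $s$ are exactly the zeros of $J$. There are eight of them, since $J$ is irreducible, and none is real, by \eqref{eq:positive}. In particular $s/4\ne1$, so the order is exactly $16$. A real scheme has a real kernel and hence order at most $15$. This order is attained by $M_{15}$.
\end{proof}

With more products, the index can always be raised slightly. Composing a scheme of order $p\ge2$ with itself, with $\gamma=1$ in Proposition~\ref{prop:compose}, gives order $p^2+1$ at twice the cost. For the kernel $P_c$ this yields a scheme $M_{257}$ with residual operator $zR_c(R_c(z))$. By \eqref{eq:contract}, it converges to $A^{-1}$ whenever $\|E_0\|\le0.997$.

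Table~\ref{tab:eff} collects the indices. The entry for $BR(\beta)$ follows from Lemma~\ref{lem:cost}, because by \eqref{eq:BR} its kernel has degree at least five.

\begin{table}[ht]
\centering
\caption{Orders, matrix products per step and efficiency indices.}\label{tab:eff}
\begin{tabular}{lrrrl}
\toprule
Scheme & Order & Products & Index & Coefficients\\
\midrule
$BR(\beta)$ \cite{CRT} & $4$ or $5$ & $\ge5$ & $<1.38$ & real\\
Schulz \cite{Schulz} & 2 & 2 & 1.4142 & real\\
Pan et al.\ \cite{PSZ} & 18 & 7 & 1.5112 & real\\
Petkovi\'c and Petkovi\'c \cite{PP} & 9 & 5 & 1.5518 & real\\
Cordero and Torregrosa \cite{CT}, as reported & 6 & 4 & 1.5651 & variable\\
Six-product schemes \cite{PKR,Sao} & 15 & 6 & 1.5704 & real\\
\midrule
$M_{226}$ & 226 & 12 & 1.5710 & real\\
$M_{240}$ & 240 & 12 & 1.5789 & complex\\
$M_{16}$ & 16 & 6 & 1.5874 & complex\\
$M_{257}$ & 257 & 12 & 1.5879 & complex\\
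\bottomrule
\end{tabular}
\end{table}

The comparison counts all products equally, which is appropriate for complex matrices. For real data, the last three schemes require complex arithmetic, and the relevant improvement is the small one given by $M_{226}$. The index measures the asymptotic order per product. It does not account for rounding errors or for the length of the pre-asymptotic phase, and no numerical experiments are reported here.

\section{Conclusions}
A four-product criterion for polynomials of degree sixteen reduces the search for sixteenth-order schemes with six matrix products to one equation of degree eight. Each zero of this equation gives a scheme, and no zero is real. This determines the highest order attainable with six products, both for complex and for real constant coefficients.

Alternating two conjugate schemes gives sixteenth-order convergence to the standard, Moore--Penrose and Drazin inverses from explicit initial approximations. After a finite initial phase, it also covers every initial approximation allowed by the main theorem of \cite{CRT}. The stationary scheme $M_{240}$ covers these approximations directly, with an index still above $15^{1/6}$. The highest order attainable with seven or more products, and the supremum of the efficiency index, are not determined here.

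\end{document}
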